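# Helmholtzian Tunnelling: Persistence diagrams & shortest loops from a single Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph Helmholtzian $\mathcal L_1$ of Chen, Wu, Meilă and Kevrekidis weights each triangle of a point cloud by a product of Gaussians, and its near-zero eigenvalues are used to count loops. We determine these eigenvalues. For samples from any compact connected metric space, with all triangles kept, the numbers $-\varepsilon^2\log\lambda_j$ converge to the bar lengths of a persistence barcode, and the eigenflows supply the birth times. One matrix therefore contains a whole persistence diagram. The bandwidth $\varepsilon$ may tend to zero at any rate. A variant recovers the Vietoris–Rips bar lengths in every positive degree. On a $d$-dimensional Riemannian manifold, exactly $\beta_1$ eigenvalues are exponentially small. Under a nondegeneracy condition we prove the Eyring–Kramers formula $\lambda_j\sim C_j\,\varepsilon^{d-3}e^{-L_j^2/3\varepsilon^2}$, where the $L_j$ are the lengths of a shortest homology basis and the $C_j$ are explicit.

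## 1 Motivation

This paper studies the smallest eigenvalues of higher order Laplacians built from point clouds, above all the graph Helmholtzian of [CWMK21]. There are two standard ways to read topology from data. *Persistent homology* follows a whole family of complexes and is stable under perturbation. A *Hodge Laplacian* lives on one complex, and in return it provides flows that can be smoothed and predicted. The two are usually regarded as complementary.

An experiment in [CWMK21] suggests a closer relation. On molecular data lying near a torus, the Gaussian-weighted Helmholtzian shows two near-zero eigenvalues, while the unweighted Laplacian shows one. Its authors credit the decaying weights with separating signal from topological noise. But positive weights on a given complex never change the dimension of the null space. A loop that only the weights reveal must correspond to an eigenvalue that is small and *not* zero. Convergence to the manifold operator $\Delta_1$ cannot describe such an eigenvalue, because it sends it to $0$.

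We show that such eigenvalues arise by tunnelling, and that they measure persistence.

- (i) On any compact connected metric space, the logarithmic spectrum converges to the bar lengths of a barcode. No relation between the sample size and the bandwidth is needed (Theorem 1).
- (ii) The eigenflows concentrate at the birth times, so the whole diagram is recovered (Theorem 2).
- (iii) On a manifold, $\beta_1$ eigenvalues measure a shortest homology basis, and all others lie above an explicit noise floor (Theorem 3).
- (iv) These $\beta_1$ eigenvalues have exact asymptotics in terms of closed geodesics, and their eigenflows split the harmonic forms by loop length (Theorem 4).

Section 2 recalls the background and Section 3 defines the estimator. The results are in Section 4. Section 5 compares them with earlier work and Section 6 gives applications. Complete proofs are in the Supplement, whose items carry the prefix S.

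## 2 Background: Hodge theory and persistence

**Weighted Laplacians.** A $k$-cochain is an alternating function on ordered $k$-simplices. The coboundary is $\mathsf d=B_{k+1}^\top$, where $B_{k+1}$ is the boundary matrix. Positive weights $w_k$ define the norms $\|\omega\|^2=\sum_\sigma w_k(\sigma)\omega(\sigma)^2$, summed over unordered simplices, and hence the adjoints $\mathsf d^*$. Put $\mathcal L_k^{\rm up}=\mathsf d^*\mathsf d$ and $\mathcal L_k^{\rm down}=\mathsf d\mathsf d^*$. Following [CWMK21], the weights descend from the top simplices:

$$w_k(\sigma)=\sum_{\tau\supset\sigma}w_{k+1}(\tau),\qquad \mathcal L_1=\tfrac14\mathcal L_1^{\rm down}+\mathcal L_1^{\rm up}. \tag{1}$$

By Cauchy–Schwarz, $\|\mathsf d\|^2\le k+2$ on $k$-cochains, even if the signs in $\mathsf d$ are dropped.

**Hodge decomposition.** Let $P$ be the orthogonal projection of 1-cochains onto the gradients $\mathsf du$. A cochain is *co-closed* if $P\omega=0$. On co-closed cochains $\mathcal L_1=\mathcal L_1^{\rm up}$. On gradients, the spectrum of $\mathcal L_1$ is the positive spectrum of $\frac14\mathcal L_0^{\rm up}$.

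**Persistence.** Coefficients are real. We write a bar as (birth, length) and use two standard facts.

- **(P1)** [Bar94] Let $B$ be a boundary matrix of a finite acyclic complex. Order its rows $\sigma$ and columns $\tau$ by filtration values $f(\sigma)$ and $F(\tau)$. There are invertible upper triangular $U,V$ such that $U^{-1}BV$ has at most one nonzero entry, equal to $1$, in each row and column. The positions $(\sigma,\tau)$ of these entries are the *pairs*. The pairs with $f(\sigma)<F(\tau)$ give the bars, with birth $f(\sigma)$ and length $F(\tau)-f(\sigma)$.
- **(P2)** [CSGO16] A persistence module whose maps between distinct times have finite rank has a diagram. If two such modules are $\kappa$-interleaved, their diagrams are within bottleneck distance $\kappa$. Their sorted bar lengths then differ by at most $2\kappa$.

## 3 Problem formulation and main algorithm

Let $(Z,\rho)$ be a compact metric space of diameter $\Delta$. We observe $x_1,\dots,x_n\in Z$, and repeated points count as distinct vertices. The usual case is $Z\subset\mathbb R^D$ with the Euclidean distance.

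**The triangle kernel.** The weight of [CWMK21] is $w_2=e^{-F/\varepsilon^2}$, with

$$F(x,y,z)=\rho(x,y)^2+\rho(y,z)^2+\rho(z,x)^2. \tag{2}$$

It is placed on the Vietoris–Rips (VR) 2-complex of radius $\delta$. We take $\delta=\infty$ unless stated otherwise. All triangles are then present, and $\mathcal L_1$ has no null space.

**The target diagram.** Put $f(x,y)=\min_{z\in Z}F(x,y,z)$. Let $K_t(Z)$ be the complex with vertex set $Z$, the edges with $f\le t$, and the triangles with $F\le t$. On 2-skeleta,

$$\mathrm{VR}(s)\subset K_{3s^2}\subset \mathrm{VR}(\sqrt2\,s).$$

Let $\mathrm{Dgm}(Z)$ be the diagram of $H_1(K_t(Z))$, which exists by Lemma S1. List its bars as $(b_j,\ell_j)$ with $\ell_1\ge\ell_2\ge\cdots$, and pad the lengths with zeros.

> **Algorithm 1: HelmholtzianDiagram**
>
> **Input:** distances $\rho(x_i,x_j)$, bandwidth $\varepsilon$.
>
> 1. Build $\mathcal L_1$ from (1) and (2).
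> 2. Compute its eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenflows $\phi_j$.
> 3. Set $\hat\ell_j=-\varepsilon^2\log\lambda_j$ and, for each edge $e$, $\hat b(e)=-\varepsilon^2\log(w_1(e)/n)$.
>
> **Return:** the measure $\hat D$ that puts mass $w_1(e)\phi_j(e)^2$ at $(\hat b(e),\hat\ell_j)$ for every $e$ and $j$.

**The diameter kernel.** In any degree $k\ge1$ we also consider $w_{k+1}=e^{-F/\varepsilon^2}$ with $F(\tau)=\operatorname{diam}(\tau)^2$, and $w_k$ given by (1). Here $f(\sigma)=\min_zF(\sigma,z)=\operatorname{diam}(\sigma)^2$. The target is then exactly the degree-$k$ VR diagram of $Z$, indexed by squared radius.

## 4 Consistency results for the logarithmic spectrum

**Assumption 1.** The sample is i.i.d. from a probability measure whose support is $Z$.

**Assumption 2.** $Z=\mathcal M$ is a smooth closed connected Riemannian manifold of dimension $d\ge2$, and $\rho$ is its geodesic distance. The sample is i.i.d. with a smooth density $p>0$.

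**Eigenvalues give the bar lengths.** The first result is deterministic and holds at every bandwidth.

**Theorem 1.** *Use the triangle kernel ($k=1$) or the diameter kernel (any $k\ge1$). Suppose $Z$ is partitioned into $N$ cells of diameter at most $\eta\le\Delta$, each containing at least $\theta n\ge2k+4$ sample points. Then for every $\varepsilon>0$, the positive eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $\mathcal L_k^{\rm up}$ satisfy*

$$\max_j\big|-\varepsilon^2\log\lambda_j-\ell_j\big|\le C_k\Big(\Delta\eta+\varepsilon^2N^{k+1}\log(N+1)+\varepsilon^2\log\tfrac1\theta\Big). \tag{3}$$

*For the triangle kernel and connected $Z$, the same bound holds for the eigenvalues of $\mathcal L_1$. Under Assumption 1, the left side tends to $0$ almost surely for every sequence $\varepsilon_n\to0$.*

**Sketch of proof.** Make the weights constant on cells. The coboundary then splits orthogonally into blocks. One block is a filtered complex on $N$ vertices, and its singular values give the bars. Every other block is the filtered link of a multiset of cells, and these links have no bars. The size of a block does not depend on $n$. See Supplement A.

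**Remark.** The absence of bars in links is a special property of the kernel. It fails for the product of six Gaussians on tetrahedra. Let $Z$ be two points at distance $1$, sampled $n/2$ times each. Mixed tetrahedra have $F=3$ or $F=4$, and the same splitting gives $(n/2-1)^2$ eigenvalues of $\mathcal L_2^{\rm up}$ of order $e^{-1/\varepsilon^2}$.

**Eigenflows give the birth times.**

**Theorem 2.** *Let Assumption 1 hold with $Z$ connected, and let $\varepsilon_n\to0$. Almost surely the following holds for every $\ell>0$ that is not a bar length. On the set $\{\text{length}>\ell\}$, the measure $\hat D$ converges weakly to the counting measure of $\mathrm{Dgm}(Z)$.*

**Sketch of proof.** A persistent cocycle vanishes on edges that appear before its birth. Edges that appear after its birth have exponentially smaller weight. These cocycles therefore give localized approximate eigenflows, and the dual cycles keep them independent. See Supplement B.

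**Shortest loops and the noise floor.** Under Assumption 2 we allow any fixed radius $\delta\in(0,\infty]$. Let $\beta=\dim H_1(\mathcal M)$. Let $\mathcal V_L$ and $\mathcal V_{<L}$ be the subspaces of $H_1(\mathcal M)$ spanned by the loops of length $\le L$ and $<L$. Choose closed geodesics $\gamma_1,\dots,\gamma_\beta$, of lengths $L_1\ge\dots\ge L_\beta$, such that for every $L$ those with $L_j\le L$ form a basis of $\mathcal V_L$. This is a *shortest homology basis*. We assume $3\delta\notin\{L_1,\dots,L_\beta\}$.

**Theorem 3.** *Under Assumption 2 there are constants $c,C,C_0,\varepsilon_0>0$, depending on $\mathcal M,p,\delta$, with the following property. Put $r_n=C_0(\log n/n)^{1/d}$ and $r=\max(\varepsilon,r_n)$. With probability tending to one, simultaneously for all $\varepsilon\in(0,\varepsilon_0]$, the eigenvalues of $\mathcal L_1$ satisfy*

$$\lambda_j=0\ \text{ if }L_j>3\delta,\qquad \Big|-\varepsilon^2\log\lambda_j-\frac{L_j^2}{3}\Big|\le C\Big(r_n^2+\varepsilon^2\log\frac1\varepsilon\Big)\ \text{ if }L_j<3\delta,$$

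$$\lambda_{\beta+1}\ge c\,r^2e^{-Cr^2/\varepsilon^2}. \tag{4}$$

**Sketch of proof.** The triangles over a long edge mostly cut it into two shorter edges, so only short edges matter. On those, Whitney interpolation gives (4). A discretized harmonic form has nonzero coboundary only on triangles that wind around a loop. If the loop has length at least $L$, such triangles have $F\ge L^2/3$. See Supplement C.

**Exact asymptotics.** Give 1-forms the norm $\|\alpha\|^2=\int_{\mathcal M}|\alpha|^2p^3$. Let $\mathcal H$ be the space of closed 1-forms orthogonal to all exact ones. For uniform $p$ these are the usual harmonic forms. Let $\omega_\alpha$ be the cochain that integrates $\alpha$ along a fixed minimizing geodesic for each edge.

Among the forms in $\mathcal H$ that vanish on $\mathcal V_{<L}$, let $\mathcal H_L$ be the orthogonal complement of those that vanish on $\mathcal V_L$. Then $\mathcal H=\bigoplus_L\mathcal H_L$, and $\dim\mathcal H_L=\#\{j:L_j=L\}$.

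Let $\Gamma_L$ be the set of unoriented closed geodesics of length $L$ whose class is not in $\mathcal V_{<L}$. For $\gamma\in\Gamma_L$ of unit speed, let $\Phi_\gamma$ be its linearized Poincaré return map. Let $\Theta_\gamma(s)$ be the Jacobian of $\exp_{\gamma(s)}$ at $\frac L3\gamma'(s)$.

**Theorem 4.** *Let Assumption 2 hold, with $\varepsilon\to0$ and $n\varepsilon^d\to\infty$. Fix $L\in\{L_1,\dots,L_\beta\}$ with $L<3\delta$. The following limits hold in probability.*

*(a) The orthogonal projections onto $\operatorname{span}\{\phi_j:L_j=L\}$ and onto $\{\omega_\alpha:\alpha\in\mathcal H_L\}$ differ by $o(1)$ in norm.*

*(b) Suppose $\det(I-\Phi_\gamma)\ne0$ for all $\gamma\in\Gamma_L$. Then the numbers $\varepsilon^{3-d}e^{L^2/3\varepsilon^2}\lambda_j$ with $L_j=L$ converge to the eigenvalues of the following positive definite form on $\mathcal H_L$:*

$$q_L(\alpha)=2(3\pi)^{\frac{d-1}2}\sum_{\gamma\in\Gamma_L}\frac{\big(\oint_\gamma\alpha\big)^2}{|\det(I-\Phi_\gamma)|^{1/2}}\int_0^L\prod_{i=0}^2p\big(\gamma(s+\tfrac{iL}3)\big)\,\Theta_\gamma\big(s+\tfrac{iL}3\big)^{1/2}\,ds.$$

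**Sketch of proof.** Up to an exponentially small relative error, the eigenvalues are those of $\|\mathsf d\omega_\alpha\|^2$ relative to $\|(1-P)\omega_\alpha\|^2$. An exactly co-closed flow close to $\omega_\alpha$ identifies the denominator. The numerator is a Laplace integral concentrated on triples that trisect a closed geodesic. See Supplement D.

## 5 Related works and discussion

**Consistency of Hodge Laplacians.** Pointwise consistency of $\mathcal L_1$, and spectral consistency of its down part, are the subject of [CWMK21]. That analysis takes $\delta\ll\varepsilon$. We take $\delta\gg\varepsilon$, where the decay of the weights matters. More recent work proves convergence of Dirichlet forms [LWZ25], eigenvalue upper bounds and convergence of harmonic 1-forms on VR complexes [LM26], and spectral convergence of operators built from estimated tangent spaces [Lê26]. These results concern smooth manifolds and the polynomial scale of the spectrum. They do not resolve the cluster at zero.

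**Persistent homology.** Persistent Laplacians [WNW20, MWW22] recover persistent Betti numbers as null spaces, using one operator for each pair of scales. Theorem 2 uses one operator in total. The weights $e^{-\operatorname{diam}^2/\varepsilon^2}$ appear in [CW26], where the positive spectrum is proposed as a descriptor complementary to persistence. Virk [Vir20] showed that the degree-one VR bars of a geodesic space end at a third of the lengths of a shortest homology basis. This is the geometry behind the exponent $L_j^2/3$.

**Witten Laplacians.** The closest precedent is the Arrhenius law of Le Peutrec, Nier and Viterbo [LNV20]. It relates the small eigenvalues of the Witten Laplacian of a function on a smooth manifold to the barcode of that function. For a *fixed* finite complex the analogous statement, Lemma S2, is essentially known [For98, UZ16]. Its error term grows polynomially with the number of vertices, so it says nothing about a growing sample at ordinary bandwidths. Theorem 1 removes the dependence on $n$, and the remark after it shows that this can fail for natural weights.

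**Borrowed techniques.** Our splitting is a form of Hoeffding's decomposition, and its use of links is in the spirit of [Gar73]. The singular value argument in Lemma S6 follows [HKN04]. Comparing cochains with forms goes back to [Dod76, Man08]. Gaussian integrals over broken geodesics were used in [CdV73] to obtain lengths from the whole Laplace–Beltrami spectrum. Here each length is carried by one eigenvalue.

## 6 Applications of the tunnelling spectrum

**Filtering topological noise.** Fix $0<\ell<L_\beta^2/3$. By Theorem 3, with high probability exactly $\beta$ eigenvalues lie below $e^{-\ell/\varepsilon^2}$ once $n$ is large and $\varepsilon$ is small, however the two are related. For $\varepsilon\ge r_n$, the next eigenvalue is at least $c\varepsilon^2$. For $d\ge3$ it is still at least $\varepsilon^{2+o(1)}$ when $n\varepsilon^d$ stays constant. In that regime, VR complexes of radius comparable to $\varepsilon$ have on the order of $n$ spurious loops [Kah11]. See [Gor26] for another approach to first homology there.

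**One eigenflow per loop.** An exact null space has no preferred basis, and [CM21] separates its loops in an additional step. If the $L_j$ are distinct and $\delta=\infty$, Theorem 4(a) shows that the eigenflows already do this. The flow $\phi_j$ approximates the harmonic form that has no circulation around the shorter loops and is orthogonal to the limits of $\phi_1,\dots,\phi_{j-1}$.

For example, take an orientable hyperbolic surface with uniform density, and suppose $\Gamma_L=\{\gamma\}$. If $\alpha$ spans $\mathcal H_L$, the corresponding eigenvalue is

$$\lambda\sim\frac{\sqrt{3\pi}}{\varepsilon}\,\frac{L}{\sinh(L/2)}\left(\frac{\sinh(L/3)}{L/3}\right)^{3/2}\frac{\big(\oint_\gamma\alpha\big)^2}{\int_{\mathcal M}|\alpha|^2}\;e^{-L^2/3\varepsilon^2}.$$

**Harmonic forms from Euclidean distances.** With ambient distances, near-loops of the embedding also produce small eigenvalues. The birth times remove them.

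**Corollary 5.** *Let $\mathcal M\subset\mathbb R^D$ satisfy Assumption 2, but let $\rho$ be the Euclidean distance and $\delta=\infty$. Let $\varepsilon\to0$ and $n\varepsilon^d\to\infty$. Fix a small $\ell>0$ that is not a bar length, and then a small $s>0$. Let $\Pi$ project onto the eigenflows with $\hat\ell_j>\ell$. Then $\Pi\,1_{\{\hat b\le s\}}\Pi$ differs from the projection onto $\{\omega_\alpha:\alpha\in\mathcal H\}$ by $o(1)$ in norm, in probability.*

## 7 Conclusion

The near-zero eigenpairs of the Gaussian Helmholtzian form a consistent estimator of a persistence diagram, with no manifold hypothesis and no lower bound on the bandwidth. On manifolds they measure individual closed geodesics, down to the leading constant.

There are three limitations. The constant in Theorem 4 is proved only for geodesic distances. Birth times are recovered only in degree one. Finally, resolving a bar of length $\ell$ takes on the order of $\ell/\varepsilon^2$ digits, and we have not studied the numerical cost.

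---

# Supplementary Material

Throughout, $h=\varepsilon^2$. A simplex with a repeated vertex is zero as a chain.

## A Proof of the convergence of the eigenvalues

**Lemma S1 (Stability).** *For the triangle kernel:*

*(a) If $z$ attains $f(x,y)$, then $F(x,x,z)\le f(x,y)$.*

*(b) If $Z'\subset Z$ is finite and $\eta$-dense, then $H_1(K_t(Z'))$ and $H_1(K_t(Z))$ are $12\Delta\eta$-interleaved.*

**Proof.** (a) The inequality $F(x,y,z)\le F(x,y,x)$ gives $\rho(x,z)\le\rho(x,y)$. Hence $F(x,x,z)=2\rho(x,z)^2\le F(x,y,z)$.

(b) Moving one point by at most $\eta$ changes $F$ by at most $4\Delta\eta$. Let $\pi:Z\to Z'$ fix $Z'$ and move points by at most $\eta$. Then $K_t(Z')\subset K_t(Z)$, and $\pi$ maps $K_t(Z)$ simplicially to $K_{t+12\Delta\eta}(Z')$. It remains to show that a cycle of $K_t(Z)$ is homologous to its image under $\pi$ in $K_{t+24\Delta\eta}(Z)$.

Suppose $f(x,y)\le t$ is attained at $z$, and $\rho(x,x')\le\eta$. By (a), the triangles $xyz$, $x'yz$ and $xx'z$ have $F\le t+4\Delta\eta$. So $\partial[x,x',y]$ bounds in $K_{t+4\Delta\eta}(Z)$. Apply this to both terms on the left of

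$$\partial[x,y,\pi y]+\partial[x,\pi y,\pi x]=[x,y]-[\pi x,\pi y]+[y,\pi y]-[x,\pi x].$$

Both bound in $K_{t+8\Delta\eta}(Z)$. The last two terms on the right cancel when summed over a cycle. ∎

By (b), the maps of $H_1(K_t(Z))$ between distinct times have finite rank, so (P2) applies. For the diameter kernel, a $C\Delta\eta$-interleaving is given by the VR stability theorem [CSO14].

**Lemma S2 (A fixed complex).** *Let $B$ be the boundary matrix from the $q$-subsets $\tau$ to the $(q-1)$-subsets $\sigma$ of an $N$-set, where $q\ge1$. Let $R$ be its rank. Suppose $f(\sigma)\le F(\tau)$ whenever $\sigma\subset\tau$. Let $l_1\le\dots\le l_R$ be the values of $F(\tau)-f(\sigma)$ on the pairs of (P1). Let $s_1\ge\dots\ge s_R$ be the nonzero squared singular values of*

$$M_h=\big(B_{\sigma\tau}\,e^{-(F(\tau)-f(\sigma))/2h}\big).$$

*Then $|-h\log s_j-l_j|\le hR\log(2N+2)$ for all $h>0$.*

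**Proof.** By Cauchy–Binet, the $j$-th elementary symmetric function of the $s_i$ is

$$e_j=\sum_{|I|=|J|=j}\det(B_{IJ})^2\exp\Big(-\frac1h\Big(\sum_{\tau\in J}F(\tau)-\sum_{\sigma\in I}f(\sigma)\Big)\Big).$$

Let $m_j$ be the least value of the inner bracket over the nonzero minors, and put $m_0=0$. The minors are integers. Their squares sum to at most $\det(I+B^\top B)=(N+1)^R$, because every nonzero eigenvalue of $B^\top B$ equals $N$. Thus $1\le e^{m_j/h}e_j\le(N+1)^R$. Also $s_1\cdots s_j\le e_j\le2^Rs_1\cdots s_j$. Dividing the bounds for $j$ and $j-1$ gives

$$|-h\log s_j-(m_j-m_{j-1})|\le hR\log(2N+2).$$

To identify $m_j-m_{j-1}$, let $h\to0$. Put $D_f=\operatorname{diag}(e^{f/2h})$ and $D_F=\operatorname{diag}(e^{F/2h})$, so that $M_h=D_fBD_F^{-1}$. By triangularity, $D_fU^{\pm1}D_f^{-1}$ and $D_FV^{\pm1}D_F^{-1}$ stay bounded. Hence the singular values of $M_h$ are within bounded factors of those of $D_fU^{-1}BVD_F^{-1}$, which are $e^{-l_j/2h}$. So $m_j-m_{j-1}=l_j$. ∎

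**Lemma S3 (Gradients).** *In the setting of Theorem 1, with the triangle kernel and $Z$ connected, every function $u$ on the sample satisfies*

$$n\sum_{i,j}(u_i-u_j)^2\le CN\theta^{-3}e^{9\eta^2/h}\|\mathsf du\|^2 .$$

**Proof.** Call two cells adjacent if their closures meet, allowing equal cells. The adjacency graph is connected. An edge between adjacent cells has $w_1\ge\frac12\theta n\,e^{-9\eta^2/h}$, as one sees by taking the third vertex in the first cell.

Join any two cells by a path of at most $N$ distinct steps. Pick an independent uniform sample point in each cell of the path. By Cauchy–Schwarz, the mean of $(u_i-u_j)^2$ over the two end cells is at most $CN(\theta n)^{-2}\sum(\mathsf du)^2$, where the sum runs over edges between adjacent cells. Summing over all pairs of cells, with their numbers of points as weights, gives the claim. ∎

**Proof of Theorem 1.** Constants depend only on $k$.

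*Step 1: cell-constant weights.* Choose one point in each cell, and call the resulting set $Z'$. Let $F',f'$ be the functions $F,f$ of the space $Z'$. Evaluate them on a sample simplex through its multiset of cells. Then $|F-F'|\le C\Delta\eta$ and

$$\tfrac12\theta n\,e^{-(f'+C\Delta\eta)/h}\le w_k\le n\,e^{-(f'-C\Delta\eta)/h}. \tag{S1}$$

The $\lambda_j$ are the nonzero squared singular values of $W_{k+1}^{1/2}B_{k+1}^\top W_k^{-1/2}$, where $W_i=\operatorname{diag}(w_i)$. Replace $w_{k+1}$ by $e^{-F'/h}$ and $w_k$ by $ne^{-f'/h}$. This multiplies the matrix on both sides by diagonal matrices, and changes each $h\log\lambda_j$ by at most $C\Delta\eta+h\log(2/\theta)$.

*Step 2: splitting.* Identify $k$-cochains with $\Lambda^{k+1}\mathbb R^n$. The coboundary is exterior multiplication by $\mathbf 1=\sum_a\sqrt{n_a}\,e_a$. Here $n_a$ is the number of sample points in cell $a$, and $e_a$ is its normalized indicator. Complete each $e_a$ to an orthonormal basis of the vectors supported in cell $a$.

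For a set $S$ of the added basis vectors, let $v_S$ be their exterior product. The vectors $e_\sigma\wedge v_S$, with $\sigma\subset Z'$, form an orthonormal basis. Each is supported on simplices whose multiset of cells is $\sigma+S$, so the new weights are diagonal in this basis. Multiplication by $\mathbf 1$ preserves $S$.

The matrix is therefore block diagonal, with one block for each $S$. The block of $S$ has entries

$$\pm\sqrt{n_a/n}\;e^{-(F'(\tau+S)-f'(\sigma+S))/2h},\qquad \tau=\sigma\cup\{a\},\quad |\tau|=k+2-|S|.$$

Write $\sqrt{n_a/n}=\mu_\tau/\mu_\sigma$, where $\mu_\sigma=\prod_{a\in\sigma}\sqrt{n_a/n}$. Removing these diagonal factors changes $h\log\lambda_j$ by at most $Ch\log(1/\theta)$. What remains is the transpose of a matrix $M_h$ of Lemma S2, of rank at most $N^{k+1}$. For $S=\emptyset$, its bars are those of $\mathrm{Dgm}(Z')$.

*Step 3: blocks with $S\ne\emptyset$ have no bars.* We must show that every reduced cycle supported on $\{f'(\cdot+S)\le t\}$ bounds a chain supported on $\{F'(\cdot+S)\le t\}$.

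For the diameter kernel, take the cone from any cell that occurs in $S$. This does not change diameters.

For the triangle kernel, only $|S|=2$ and $|S|=1$ give nonempty blocks. If $|S|=2$, the only cycle is the empty set, and the claim is the definition $f'(S)=\min_zF'(S,z)$. If $S$ is one vector in cell $x$, the claim is that the graph with vertices $\{y:f'(x,y)\le t\}$ and edges $\{yz:F'(x,y,z)\le t\}$ is connected. Let $y$ be a vertex, and let $z$ attain $f'(x,y)$. Then $y$ equals or is joined to $z$. By Lemma S1(a), $z$ equals or is joined to $x$.

*Step 4: conclusion.* By Lemma S2, the numbers $-h\log\lambda_j$ are matched, within the right side of (3), to a list made of the bar lengths of $\mathrm{Dgm}(Z')$ and zeros. Sorting preserves this bound. Stability and (P2) replace $Z'$ by $Z$.

Now use the triangle kernel and let $Z$ be connected. Since $w_0\le n^2$, Lemma S3 places the positive spectrum of $\mathcal L_0^{\rm up}$ in $[c\theta^3N^{-1}e^{-9\eta^2/h},\,2]$. So the gradient eigenvalues of $\mathcal L_1$ can be matched to further zeros.

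Finally, let Assumption 1 hold. The Voronoi cells of a maximal $\eta/2$-separated set have diameter at most $\eta$ and positive measure. Almost surely they satisfy the hypothesis for large $n$, with $N$ and $\theta$ fixed. Let $n\to\infty$, and then let $\eta\to0$ along a sequence. ∎

## B Proof of the convergence of the diagram

**Proof of Theorem 2.** Let $J$ be the number of bars longer than $\ell$. Choose $\kappa>0$ so that $\ell$ is more than $2\kappa$ away from $0$ and from every bar length. Require also that distinct elements of $\{0,b_1,\dots,b_J\}$ are more than $4\kappa$ apart.

Fix a partition as above, with $\Delta\eta$ a sufficiently small multiple of $\kappa$. Write $\Lambda$ for any quantity that is at most $e^{C\Delta\eta/h}$ for large $n$, with $C$ absolute. Then $\Lambda e^{-\kappa/2h}\to0$. By (S1), $|\hat b-f'|\le C\Delta\eta$ for large $n$.

*Cocycles and cycles.* The $J$ long bars are matched, within $C\Delta\eta$, to pairs $(\sigma_j,\tau_j)$ of $Z'$. In (P1), let $\xi_j$ be row $\sigma_j$ of $U^{-1}$, and let $z_j$ be column $\sigma_j$ of $U$. Then $\xi_i(z_j)=1_{i=j}$. By triangularity:

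- $\xi_j$ is supported on $\{f'\ge f'(\sigma_j)\}$;
- $\mathsf d\xi_j$, which is row $\tau_j$ of $V^{-1}$, is supported on $\{F'\ge F'(\tau_j)\}$;
- $z_j$, which is column $\tau_j$ of $BV$, is a cycle supported on $\{f'\le f'(\sigma_j)\}$.

Pull $\xi_j$ back to the sample. Lift $z_j$ by replacing each edge with the average of all sample edges between its two cells. The lift is a cycle with coefficients $O(n^{-2})$, and the pairing is unchanged. Put

$$u_j=n^{-3/2}e^{b_j/2h}\xi_j,\qquad v_j=n^{3/2}e^{-b_j/2h}z_j/w_1 .$$

Then $v_j$ is co-closed and $\langle u_i,v_j\rangle=1_{i=j}$. Since $w_1=ne^{-\hat b/h}$, the supports give

$$\|u_j\|,\|v_j\|\le\Lambda,\qquad\|\mathsf du_j\|^2\le\Lambda e^{-\ell_j/h},\qquad\|1_{|\hat b-b_j|>\kappa}\,u_j\|\le\Lambda e^{-\kappa/2h}. \tag{S2}$$

*Removing the gradient part.* Lemma S3 gives $\|1_{\hat b>\kappa}P\|\le\Lambda e^{-\kappa/2h}$. If $b_j=0$, this bounds $Pu_j$ on $\{\hat b>\kappa\}$. If $b_j>0$, the adjoint bound gives

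$$\|Pu_j\|\le\|P1_{\hat b>\kappa}u_j\|+\|1_{\hat b\le\kappa}u_j\|\le\Lambda e^{-\kappa/2h}.$$

In both cases $\tilde u_j=(1-P)u_j$ satisfies (S2), and $\langle\tilde u_i,v_j\rangle=1_{i=j}$.

*Comparison with the eigenflows.* For $u=\sum c_j\tilde u_j$ we have $|c_j|=|\langle u,v_j\rangle|\le\Lambda\|u\|$. So the span $E$ of the $\tilde u_j$ has dimension $J$, and the Rayleigh quotient of $\mathcal L_1$ on $E$ is at most $\Lambda e^{-(\ell+2\kappa)/h}$. By Theorem 1, $\lambda_{J+1}\ge e^{-\ell/h}$ for large $n$. Hence the projections onto $E$ and onto $\operatorname{span}(\phi_1,\dots,\phi_J)$ differ by $o(1)$.

Let $E_b$ be the span of the $\tilde u_j$ with $b_j=b$. Its unit vectors have mass $1-o(1)$ on $\{|\hat b-b|\le\kappa\}$. So the spaces $E_b$ are asymptotically orthogonal. Take the trace of multiplication by $g(\hat b)$ against both projections, for a bounded 1-Lipschitz function $g$. This gives

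$$\limsup_n\Big|\sum_{j\le J}\sum_ew_1(e)\phi_j(e)^2g(\hat b(e))-\sum_{j\le J}g(b_j)\Big|\le J\kappa .$$

Let $\kappa\to0$, and subtract the results for thresholds just below and just above each bar length. Since $\hat\ell_j\to\ell_j$, the theorem follows. ∎

## C Proof of the spectral separation on manifolds

Constants now depend on $\mathcal M,p,\delta$. Take $C_0$ large. By Chernoff's bound and a net argument, with probability tending to one, every ball of radius $s\in[r_n,\Delta]$ contains between $cns^d$ and $Cns^d$ sample points. We work on this event and assume that $r$ is small. Put

$$m=nr^d,\qquad\lambda_*=c\,r^2e^{-Cr^2/h}.$$

Since $\varepsilon\le r$, we have $w_1\le Cm$ and $w_0\le Cm^2$. For an edge of length $s$, the sample points within $r$ of a midpoint give

$$w_1\ge cm\exp\big(-(\tfrac32s^2+2sr+2r^2)/h\big). \tag{S3}$$

**Lemma S4 (Long edges).** *There is a constant $A\ge50$ with the following property. Call an edge short if its length is at most $R=\frac32Ar$. Then every 1-cochain $\xi$ satisfies*

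$$\|\xi\|^2\le C\|\mathsf d\xi\|^2+Cm\sum_{\rm short}\xi^2 .$$

**Proof.** Let $s=\rho(x,y)$, and suppose $t=\rho(x,z)\ge\max(\frac23s,Ar)$. Then

$$F(x,y,z)\ge s^2+t^2+(t-s)^2=\tfrac32s^2+2(t-\tfrac s2)^2\ge\tfrac32s^2+\tfrac18t^2 .$$

Also $2sr+2r^2\le t^2/16$. By (S3), for $A$ large,

$$\sum_{z:\ \rho(x,z)\ge\max(2s/3,\,Ar)}\frac{w_2(x,y,z)}{w_1(x,y)}\le\frac Cm\sum_{z:\ \rho(x,z)\ge Ar}e^{-\rho(x,z)^2/16r^2}\le\frac1{100}. \tag{S4}$$

Let $xy$ be long. Call $z$ inner if it is at distance less than $\frac23s$ from both $x$ and $y$. By (S4), inner points carry at least $98\%$ of $w_1(x,y)$. Hence

$$w_1(x,y)\xi(x,y)^2\le4\sum_{z\ \rm inner}w_2(x,y,z)\big(\mathsf d\xi(x,y,z)^2+\xi(x,z)^2+\xi(y,z)^2\big).$$

Sum over ordered long edges. For fixed $(x,z)$, every $y$ that occurs has $\rho(x,y)\ge\max(\frac32\rho(x,z),R)$. By (S4) for the edge $xz$, these $y$ have total weight at most $w_1(x,z)/100$. The terms $\xi(y,z)^2$ are symmetric. We obtain

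$$2\|1_{\rm long}\xi\|^2\le24\|\mathsf d\xi\|^2+0.16\,\|\xi\|^2 .$$

Absorb the last term and use $w_1\le Cm$. ∎

**Whitney interpolation.** Let $\psi_1,\dots,\psi_n$ be a smooth partition of unity, with $\psi_i$ supported in a small ball around $x_i$. Define $\mathcal W\omega=\sum_{i,j}\omega(i,j)\,\psi_i\,\mathsf d\psi_j$. For closed $\alpha$,

$$\mathcal W\mathsf du=\mathsf d\sum_iu_i\psi_i,\qquad\mathcal W\omega_\alpha=\alpha+\mathsf d\Big(z\mapsto\sum_i\psi_i(z)\int_z^{x_i}\alpha\Big). \tag{S5}$$

The first identity follows from $\sum\psi_i=1$. The second follows by applying the first to a local primitive of $\alpha$.

Define two quadratic forms on $\mathcal H$:

$$\mathcal Q(\alpha)=\|\mathsf d\omega_\alpha\|^2,\qquad\mathcal N(\alpha)=\|(1-P)\omega_\alpha\|^2 .$$

**Lemma S5 (The gap).** *The positive eigenvalues of $\mathcal L_0^{\rm up}$ are at least $\lambda_*$. On co-closed cochains, $\mathcal L_1^{\rm up}$ has at most $\beta$ eigenvalues below $\lambda_*$. Moreover,*

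$$m^3\lambda_*\|\alpha\|^2\le\mathcal N(\alpha)\le Cn^3\|\alpha\|^2. \tag{S6}$$

**Proof.** Take bumps equal to $1$ on $B(x_i,r)$ and supported in $B(x_i,2r)$, and normalize them to a partition of unity. Then $\psi_i\le C/m$ and $|\mathsf d\psi_i|\le C/(mr)$. At most $Cm$ of the $\psi_i$ are nonzero at any point. Cauchy–Schwarz and (S3) give

$$\|\mathcal W\xi\|^2\le Cr^{d-2}m^{-2}\sum_{\rm short}\xi^2,\qquad m\sum_{\rm short}\xi^2\le Ce^{Cr^2/h}\|\xi\|^2. \tag{S7}$$

By (S5), the harmonic part of $\mathcal W(1-P)\omega_\alpha$ is $\alpha$. So (S7) gives the lower bound in (S6). The upper bound holds because $|\omega_\alpha|\le C\|\alpha\|$.

*Functions.* Let $U=\sum u_i\psi_i$, with mean $\bar U$. On $B(x_i,r)$ we have $|u_i-U|^2\le Cm^{-1}\sum_j\mathsf du(i,j)^2$, summed over short edges. Average over these balls. The Poincaré inequality on $\mathcal M$ and (S7) give

$$\sum_i(u_i-\bar U)^2\le\frac Cm\sum_{\rm short}(\mathsf du)^2+Cmr^{-d}\|\mathcal W\mathsf du\|^2\le Cr^{-2}m^{-2}e^{Cr^2/h}\|\mathsf du\|^2 .$$

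Since $w_0\le Cm^2$, the first claim follows.

*Edge flows.* Suppose the harmonic part of $\mathcal W\omega$ vanishes. This is a condition of codimension at most $\beta$. By Hodge theory on $\mathcal M$, we have $\mathcal W\omega=\mathsf dU+\nu$ with $\|\nu\|\le C\|\mathsf d\mathcal W\omega\|$.

Let $S$ be the sum of $(\mathsf d\omega)^2$ over the triangles of diameter at most $3R$. Then $S\le e^{Cr^2/h}\|\mathsf d\omega\|^2$. Fix a vertex $o$. On $B_o=B(x_o,2R)$,

$$\mathcal W\omega=\mathsf d\sum_j\omega(o,j)\psi_j+E_o,\qquad E_o=\sum_{i,j}\mathsf d\omega(o,i,j)\,\psi_i\,\mathsf d\psi_j .$$

Hence $\mathsf d\mathcal W\omega=\sum_{o,i,j}\mathsf d\omega(o,i,j)\,\psi_o\,\mathsf d\psi_i\wedge\mathsf d\psi_j$. By Cauchy–Schwarz,

$$\|\nu\|^2\le Cr^{d-4}m^{-3}S,\qquad\sum_o\sup_{B_o}|E_o|^2\le Cr^{-2}m^{-2}S .$$

Put $g_o=\sum_j\omega(o,j)\psi_j-U+u_o$, where the constant $u_o$ gives $g_o$ mean zero on $B_o$. Then $\mathsf dg_o=\nu-E_o$. The balls $B_o$ overlap at most $Cm$ times, so the Poincaré inequality on each ball yields

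$$\sum_or^{-d}\int_{B_o}g_o^2\le Cr^{-2}m^{-2}S .$$

For a short edge $oo'$, the following identity holds on $B(x_o,r)$:

$$(\omega-\mathsf du)(o,o')=g_o-g_{o'}+\sum_j\mathsf d\omega(o,o',j)\,\psi_j .$$

Square it, average over the ball, and sum over short edges. Each vertex lies on at most $Cm$ of them, so

$$\sum_{\rm short}(\omega-\mathsf du)^2\le Cr^{-2}m^{-1}S .$$

Lemma S4 now gives $\|\omega-\mathsf du\|^2\le\lambda_*^{-1}\|\mathsf d\omega\|^2$. If $\omega$ is co-closed, then $\|\omega\|\le\|\omega-\mathsf du\|$. The min–max principle proves the second claim. ∎

**Trisections.** If $\gamma\in\Gamma_L$, every arc of $\gamma$ of length at most $L/2$ is minimizing. Otherwise a shortcut would write $[\gamma]$ as a sum of two classes in $\mathcal V_{<L}$.

Consider three points that trisect $\gamma$. None lies in the cut locus of another. So near this triple $F$ is smooth, and the geodesic triangle has class $\pm[\gamma]$.

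Any triangle with sides $s_i$ and perimeter at least $L$ satisfies

$$F-\tfrac13L^2\ge\sum_i\big(s_i-\tfrac13L\big)^2. \tag{S8}$$

Each trisection is therefore a local minimum of $F$, with value $L^2/3$.

**Lemma S6 (Reduction to harmonic forms).** *Let $\nu_1\le\dots\le\nu_\beta$ be the eigenvalues of $\mathcal Q$ relative to $\mathcal N$. The $\beta$ lowest eigenvalues of $\mathcal L_1^{\rm up}$ on co-closed cochains are $(1+O(e^{-c/h}))\nu_j$. Moreover, with $q(\alpha)=\sum_{L_j<3\delta}(\oint_{\gamma_j}\alpha)^2e^{-L_j^2/3h}$,*

$$cm^3e^{-Cr^2/h}q(\alpha)\le\mathcal Q(\alpha)\le Cn^3q(\alpha). \tag{S9}$$

**Proof.** The value $\mathsf d\omega_\alpha(\tau)$ is the integral of $\alpha$ around the geodesic triangle $\tau$. Only finitely many homology classes of triangles occur in $\mathcal M$. The class of $\tau$ is a combination of those $[\gamma_j]$ with $L_j$ at most the perimeter of $\tau$. Therefore

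$$|\mathsf d\omega_\alpha|\le C\sum_{L_j<3\delta}\Big|\oint_{\gamma_j}\alpha\Big|\,1_{T_j},\qquad T_j=\{\text{triangles of perimeter}\ge L_j\}. \tag{S10}$$

With (S8), this gives the upper bound in (S9). For the lower bound, use the triangles with vertices within $r$ of a fixed trisection of $\gamma_j$. There are at least $cm^3$ of them, and they have $F\le L_j^2/3+Cr^2$.

Next we bound $\mathsf d^*\mathsf d\omega_\alpha$. Let $|\mathsf d^*|$ denote $\mathsf d^*$ without signs. Split $T_j=T_j'\cup T_j''$, where $T_j'$ is the part on which $F<L_j^2/3+(L_j/60)^2$. For the second part,

$$\big\||\mathsf d^*|1_{T_j''}\big\|^2\le3\|1_{T_j''}\|^2\le3n^3e^{-(L_j^2/3+c)/h}.$$

By (S8), the sides of triangles in $T_j'$ are at most $0.35L_j$. By (S3), these sides have $w_1\ge cm\,e^{-L_j^2/5h}$. Hence

$$\big\||\mathsf d^*|1_{T_j'}\big\|^2=\sum_e\frac1{w_1(e)}\Big(\sum_{\tau\in T_j',\ \tau\supset e}w_2(\tau)\Big)^2\le\frac{Cn^4}m\,e^{-(\frac13+\frac2{15})L_j^2/h}.$$

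Combine these bounds with (S10) and (S9). Since $r\ge\varepsilon$ and $r$ is small,

$$\|\mathsf d^*\mathsf d\omega_\alpha\|^2\le Cr^{-4d}e^{(Cr^2-c)/h}\mathcal Q(\alpha)\le\lambda_*^2\,e^{-c'/h}\mathcal Q(\alpha).$$

Let $\Pi$ project onto the $\beta$ lowest co-closed eigenflows. Put $\omega=(1-P)\omega_\alpha$ and $\omega'=\omega-\Pi\omega$. By Lemma S5,

$$\lambda_*^2\|\omega'\|^2\le\lambda_*\|\mathsf d\omega'\|^2\le\|\mathsf d^*\mathsf d\omega'\|^2\le\|\mathsf d^*\mathsf d\omega_\alpha\|^2 .$$

Also $\mathcal Q\le3\mathcal N$. Uniformly in $\alpha$, it follows that

$$\|\Pi\omega\|^2=(1+O(e^{-c/h}))\,\mathcal N(\alpha),\qquad\|\mathsf d\Pi\omega\|^2=(1+O(e^{-c/h}))\,\mathcal Q(\alpha).$$

Thus $\alpha\mapsto\Pi\omega$ is an isomorphism onto the range of $\Pi$. The min–max principle completes the proof. ∎

**Proof of Theorem 3.** The periods $\oint_{\gamma_j}\alpha$ are linear coordinates on $\mathcal H$. By (S6) and (S9), $\nu_j=0$ if $L_j>3\delta$. Otherwise

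$$cr^{3d}e^{-Cr^2/h}\le\nu_j\,e^{L_j^2/3h}\le Cr^{-3d}\lambda_*^{-1}.$$

In particular, the eigenvalues in Lemma S6 are below $\lambda_*/4$. By Lemma S5, all other eigenvalues of $\mathcal L_1$ are at least $\lambda_*/4$. Taking logarithms gives the theorem. ∎

## D Proof of the exact asymptotics

In this section $\varepsilon\to0$ and $n\varepsilon^d\to\infty$. Put $a_n=\frac16\pi^d3^{-d/2}n^3\varepsilon^{2d+2}$.

**Lemma S7 (The denominator).** *Let $\rho$ be the geodesic distance, or the Euclidean distance as in Corollary 5. For $\alpha\in\mathcal H$, in probability,*

$$\|\omega_\alpha\|^2/a_n\to\|\alpha\|^2,\qquad\|P\omega_\alpha\|^2/a_n\to0 .$$

**Proof.** Fix a small $\iota\le\delta/3$. Let $\Omega$ be the event that every ball of radius $\iota/2$ contains at least $cn$ sample points. Its probability tends to one.

Let $\chi$ be a smooth cutoff equal to $1$ on $[0,\iota/2]$ and to $0$ beyond $\iota$. On $\Omega$, put

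$$g_i=\chi(\rho(\cdot,x_i))\,e^{-3\rho(\cdot,x_i)^2/h},\qquad G=\sum_ig_i,\qquad\psi_i=g_i/G,$$

$$J(i,j)=a_n\int_{\mathcal M}G^{-2}\langle g_i\,\mathsf dg_j-g_j\,\mathsf dg_i,\alpha\rangle\,p^3,\qquad\zeta=J/w_1 .$$

Then $\langle\zeta,\omega\rangle=a_n\langle\mathcal W\omega,\alpha\rangle$ for every $\omega$. By (S5), $P\zeta=0$ and $\langle\zeta,\omega_\alpha\rangle=a_n\|\alpha\|^2$. It therefore suffices to show that $\mathbb E\,1_\Omega\|\omega_\alpha-\zeta\|^2=o(a_n)$.

Condition on $x_1=x$ and $x_2=y=\exp_x(\varepsilon v)$, with $\varepsilon v$ inside the tangent cut locus. On the edge $xy$, put

$$\hat w=\frac{w_1}{n\varepsilon^d},\qquad\hat J=\frac J{n\varepsilon^{d+1}},\qquad\hat\omega=\frac{\omega_\alpha}\varepsilon .$$

By exchangeability,

$$\mathbb E\,1_\Omega\|\omega_\alpha-\zeta\|^2\le Ca_n\iint\mathbb E\Big[1_\Omega\frac{(\hat w\hat\omega-\hat J)^2}{\hat w}\,\Big|\,x,y\Big]\,dv\,dx. \tag{S11}$$

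*Negative moments.* Fix $a>0$. For $z\in\mathcal M$, let

$$S_a(z)=(n\varepsilon^d)^{-1}\sum_{i\ge3,\ \rho(z,x_i)\le\iota/2}e^{-a\rho(z,x_i)^2/h}.$$

Let $T$ be the least integer $l\ge1$ such that $B(z,\min(l\varepsilon,\iota/2))$ contains $c_1n\varepsilon^d$ of the points $x_3,\dots,x_n$, where $c_1$ is a small constant. Then $S_a(z)\ge c_1e^{-aT^2}$. On $\Omega$ we have $T\le\lceil\iota/2\varepsilon\rceil$. For $l\varepsilon\le\iota/2$, Chernoff's bound gives $\mathbb P(T>l)\le e^{-cn\varepsilon^dl^d}$.

Since $d\ge2$ and $n\varepsilon^d\to\infty$, each moment of $1_\Omega/S_a(z)$ is bounded for large $n$, uniformly in $x,y,z$. Note that $G\ge n\varepsilon^dS_3$.

*Domination.* Put $t=\rho(x,y)/\varepsilon$, which is comparable to $|v|$. The triangle inequality gives

$$\rho(x,y)^2+\rho(x,z)^2\le F(x,y,z)\le\tfrac94\rho(x,y)^2+6\rho(x,z)^2 .$$

It also gives $\rho(x,z)^2+\rho(y,z)^2\ge\frac12\rho(x,y)^2$, and so

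$$|g_1\,\mathsf dg_2-g_2\,\mathsf dg_1|(z)\le C\varepsilon^{-1}e^{-5t^2/4}e^{-\rho(x,z)^2/4h}.$$

For each fixed $q$, the conditional $L^q$ norms therefore satisfy

$$\|\hat w\|_q\le Ce^{-t^2},\qquad\|1_\Omega\hat J\|_q\le Ce^{-5t^2/4},\qquad\|1_\Omega/\hat w\|_q\le Ce^{9t^2/4}.$$

We use the last bound only for $\rho(x,y)\le2\iota$, since $J=0$ otherwise. Also $|\hat\omega|\le Ct$. Hence the random variable in (S11) has conditional $L^2$ norm at most $Ce^{-t^2/4}$.

*Pointwise limit.* Fix $(x,v)$ and write $z=\exp_x(\varepsilon u)$. The normalized kernel sums have variance $O(1/n\varepsilon^d)$. So, in probability,

$$\hat w\to p(x)(\pi/2)^{d/2}e^{-3|v|^2/2},\qquad G(z)/(n\varepsilon^d)\to p(x)(\pi/3)^{d/2}.$$

Moreover $\hat\omega\to\alpha(v)$, and $\varepsilon(g_1\mathsf dg_2-g_2\mathsf dg_1)(z)\to6v\,e^{-3|u|^2-3|u-v|^2}$. This Gaussian has integral $(\pi/6)^{d/2}e^{-3|v|^2/2}$ in $u$. The moment bounds justify integrating the limit, and the value of $a_n$ gives

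$$\hat J\to p(x)(\pi/2)^{d/2}e^{-3|v|^2/2}\alpha(v).$$

Thus $\hat w\hat\omega-\hat J\to0$ in probability. By uniform integrability and dominated convergence, (S11) is $o(a_n)$. ∎

**Lemma S8 (The numerator).** *Under the hypotheses of Theorem 4(b), for $\alpha\in\mathcal H_L$,*

$$\varepsilon^{3-d}e^{L^2/3h}\,\mathcal Q(\alpha)/a_n\to q_L(\alpha)\quad\text{in probability.}$$

**Proof.** *Localization.* Nondegenerate closed geodesics of length $L$ are isolated, so $\Gamma_L$ is finite. The trisections of each $\gamma\in\Gamma_L$ form two circles in $\mathcal M^3$, one for each orientation.

A triangle with $\mathsf d\omega_\alpha\ne0$ has class outside $\mathcal V_{<L}$, and so has perimeter at least $L$. Suppose $F\to L^2/3$ along a sequence of such triangles. By (S8), their sides tend to $L/3$. A subsequence converges uniformly to a loop of length at most $L$ with class outside $\mathcal V_{<L}$. This loop belongs to $\Gamma_L$, and the limiting vertices trisect it.

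So outside a small neighbourhood of the circles, all contributing triangles have $F\ge L^2/3+c$. They are negligible.

*The Hessian.* Displace the points $\gamma(s+iL/3)$, $i\in\mathbb Z/3$, by $t_i$ along $\gamma$ and by normal vectors $v_i$. The second variation formula gives, up to cubic terms,

$$F=\tfrac13L^2+\sum_i(t_{i+1}-t_i)^2+\tfrac L3\,I_s(v_0,v_1,v_2).$$

Here $I_s$ is the index form of the broken Jacobi field through the $v_i$. It is positive semidefinite, because trisections are local minima.

Let $Y_i$ send the initial derivative of a normal Jacobi field vanishing at $\gamma(s+iL/3)$ to its value a distance $L/3$ later. Then $|\det Y_i|=(L/3)^{d-1}\Theta_\gamma(s+iL/3)$.

The discrete Hill formula [BT10] concerns a periodic orbit of a discrete Lagrangian system. It states that $|\det(I-\Phi)|$ equals the absolute Hessian determinant of the action, divided by the product of the absolute determinants of the mixed second derivatives of the Lagrangians. For the action $\frac12I_s$, these mixed derivatives are $-Y_i^{-1}$. Hence

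$$\det\big(\tfrac L3I_s\big)=|\det(I-\Phi_\gamma)|\Big/\prod_i\Theta_\gamma(s+\tfrac{iL}3)>0 .$$

*The mean.* Use $s$ as the coordinate along the circle, so that $t_0=0$. The form in $(t_1,t_2)$ has determinant $3$. Laplace's method in the $3d-1$ transverse variables gives

$$\mathbb E\mathcal Q(\alpha)\sim\frac{n^3}6\,e^{-L^2/3h}\,\frac{2(\pi h)^{(3d-1)/2}}{\sqrt3}\sum_{\gamma\in\Gamma_L}\Big(\oint_\gamma\alpha\Big)^2\int_0^L\frac{\prod_ip(\gamma(s+iL/3))}{\det(\frac L3I_s)^{1/2}}\,ds .$$

The right side equals $a_n\varepsilon^{d-3}e^{-L^2/3h}q_L(\alpha)$. It is positive for $\alpha\ne0$, because such an $\alpha$ does not vanish on $\mathcal V_L$.

*The variance.* The sum $e^{L^2/3h}\mathcal Q(\alpha)$ is an unnormalized U-statistic of order three. Near a circle, $F-L^2/3$ is at least $c$ times the squared distance to that circle. So the conditional mean of the kernel given $i$ of the points is at most $C\varepsilon^{(3-i)d}$, while its mean is of order $\varepsilon^{3d-1}$. Grouping pairs of triangles by their number $i$ of common vertices gives

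$$\frac{\operatorname{Var}\mathcal Q(\alpha)}{(\mathbb E\mathcal Q(\alpha))^2}\le C\varepsilon\sum_{i=1}^3(n\varepsilon^d)^{-i}\to0 .\qquad∎$$

**Proof of Theorem 4.** Since $\mathcal H$ is finite dimensional, Lemmas S7 and S8 hold uniformly on unit spheres, by polarization.

(a) Let $J=\#\{j:L_j\ge L\}$. The forms in $\mathcal H$ that vanish on $\mathcal V_{<L}$ make up a space of dimension $J$. On this space $\mathcal Q(\alpha)\le Cn^3e^{-L^2/3h}\|\alpha\|^2$, by (S9). Theorem 3 gives $\lambda_{J+1}\ge e^{-(L^2/3-c)/h}$.

Together with Lemma S7, this puts each such $\omega_\alpha$ within $o(\|\omega_\alpha\|)$ of $\operatorname{span}(\phi_1,\dots,\phi_J)$. The same argument matches the forms that vanish on $\mathcal V_L$ with the eigenflows that have $L_j>L$. The map $\alpha\mapsto a_n^{-1/2}\omega_\alpha$ is asymptotically isometric, so the orthogonal complements also match.

(b) On $\mathcal H_{L'}$ with $L'>3\delta$ we have $\mathsf d\omega_\alpha=0$. On $\mathcal H_{L'}$ with $L'<3\delta$, (S9) gives $\mathcal Q(\alpha)=n^3e^{-(L'^2/3+o(1))/h}\|\alpha\|^2$.

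Let $\alpha'\in\mathcal H_{L'}$ and $\alpha''\in\mathcal H_{L''}$, with $L''<L'<3\delta$. The cochain $\mathsf d\omega_{\alpha'}$ is supported on $\{F\ge L'^2/3\}$. Therefore

$$|\mathcal Q(\alpha',\alpha'')|\le Cn^3e^{-L'^2/3h}\|\alpha'\|\|\alpha''\|=o\big(\sqrt{\mathcal Q(\alpha')\mathcal Q(\alpha'')}\big).$$

So $\mathcal Q$ is within a factor $1+o(1)$ of its block diagonal part, and the blocks have different exponential orders. By Lemma S7, $\mathcal N(\alpha)=(1+o(1))a_n\|\alpha\|^2$. Lemmas S6 and S8 now give the claim. ∎

**Proof of Corollary 5.** The Euclidean and geodesic distances are bi-Lipschitz equivalent. So for small $0<t'\ll t$, the map $H_1(K_{t'})\to H_1(K_t)$ factors through the first homology of a geodesic VR complex of small radius. That complex is homotopy equivalent to $\mathcal M$ [Hau95]. Hence at most $\beta$ bars are born at $0$.

Take $s$ smaller than every positive birth time of a bar longer than $\ell$. Put $T=\Pi1_{\{\hat b\le s\}}\Pi$. Then $0\le T\le1$, and Theorem 2 gives $\operatorname{tr}T\le\beta+o(1)$.

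For small $\ell$, the cochain $\mathsf d\omega_\alpha$ vanishes on triangles with $F\le2\ell$. Thus

$$\|\mathsf d\omega_\alpha\|^2\le Cn^3e^{-2\ell/h}\|\alpha\|^2,\qquad\|1_{\{\hat b>s\}}\omega_\alpha\|^2\le Cn^3e^{-s/h}\|\alpha\|^2 .$$

With Lemma S7, these give $\|T\omega_\alpha-\omega_\alpha\|=o(\|\omega_\alpha\|)$ on a space of dimension $\beta$. The trace bound forces $T$ to be $o(1)$ on the orthogonal complement of this space. ∎
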